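# Certainty-Equivalence with Common Random Numbers: The Price of Biased Worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

The certainty-equivalence method (CEM) samples $N$ transitions from each state-action pair of an MDP, and returns an optimal policy for the empirical model. When all samples are independent, CEM is minimax-optimal. It needs $N=\Theta(H^3L/\epsilon^2)$, where $H=1/(1-\gamma)$ and $L=\ln(3|S||A|/\delta)$. Kalyanakrishnan et al. (2025) view the empirical model as an average of deterministic "worlds". Their analysis pays an extra term, proportional to $H^3/\epsilon$, for *biased* worlds, which use some sample twice.

We show that a term of this order is unavoidable when the state-action pairs share their random seeds. (1) Under arbitrary dependence across pairs, CEM succeeds with $N=O\big(\frac{H^3L}{\epsilon^2}(1+\frac{\epsilon}{\ln H})\big)$. (2) On a simple lottery MDP, it fails on *every* data set of size $N\le H^3/(20\epsilon)$. For MDPs of polynomial size, the sample complexity of CEM is therefore $\Theta(H^3L/\epsilon^2+H^3/\epsilon)$. Sharing seeds is free exactly when $\epsilon=O(\log H)$. At constant relative accuracy, it raises the requirement from $H\log H$ to $H^2$. (3) A variant of CEM retains the optimal rate for $\epsilon\le\sqrt H/\ln H$, so CEM is not minimax-optimal with shared seeds.

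## 1 Introduction

Consider an agent with a generative model for a discounted MDP $M$, whose rewards lie in $[0,1]$. Under the *certainty-equivalence method* (CEM), the agent draws $N$ next states for each state-action pair, forms the empirical model $\widehat M$, and returns an optimal policy $\widehat\pi$ for $\widehat M$. For independent draws, the sample complexity of this method is settled. With $H=1/(1-\gamma)$ and $L=\ln(3|S||A|/\delta)$, a sample size $N=\Theta(H^3L/\epsilon^2)$ is necessary and sufficient for $\widehat\pi$ to be $\epsilon$-optimal with probability $1-\delta$ (Zurek and Chen, 2026).

Kalyanakrishnan et al. (2025) analyse CEM by writing values on $\widehat M$ as averages over *worlds*. A world is a deterministic MDP that assigns one observed transition to each state, action and time step. Worlds that use the same sample at two time steps are *biased*. Discarding them costs $N=\tilde O(|S||A|H^3/\epsilon)$, a term with no counterpart in the optimal bound.

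The worlds argument has a property that its authors do not exploit. A trajectory reads only one sample per time step, so the argument needs independence across time steps but not across state-action pairs. Dependence across pairs is common. It arises by design when a simulator is run with *common random numbers*. It also arises when known dynamics $s'=F(s,a,y)$ are driven by a historical record $y_1,\dots,y_N$ of demands or prices, which is replayed at every state and action. We therefore ask:

> How many seeds does CEM need when every seed is shared by all state-action pairs? Must it then pay for biased worlds?

### 1.1 Contribution

#### 1.1.1 Upper bound under arbitrary dependence

In Section 4 we show that CEM succeeds with
$$N=O\left(\frac{H^3L}{\epsilon^2}+\frac{H^3L}{\epsilon\ln H}\right)$$
seeds, however the pairs are coupled. In particular, for $\epsilon\le\ln H$ the optimal rate holds with no independence across pairs and no extra logarithm. The existing proofs of this rate for large state spaces leave out one *state*. Ours leaves out blocks of *seeds*.

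#### 1.1.2 Matching lower bound

In Section 5 we construct an MDP on which CEM fails with probability one unless $N>H^3/(20\epsilon)$. The cause is the reuse of a seed along a trajectory, which is the event that makes a world biased. When $|S|\ge H^4$ and $|S||A|/\delta$ is polynomial in $H$, we obtain the sample complexity up to constant factors:
$$N=\Theta\left(\frac{H^3L}{\epsilon^2}+\frac{H^3}{\epsilon}\right).$$
For larger $|S||A|/\delta$, our bounds differ by a factor of $O(L/\ln H)$. For fewer states, we give bounds that agree in their powers of $H$ and $\epsilon$, but not of $|S|$.

#### 1.1.3 Suboptimality of CEM

In Section 6 we adapt a standard variance-reduction idea to obtain $N=O(H^3L/\epsilon^2)$ with shared seeds, for all $\epsilon\le\sqrt H/\ln H$. Hence CEM can need polynomially more seeds than the best algorithm.

## 2 PAC RL with Shared Seeds: Problem Statement

### 2.1 Markov Decision Problems

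An MDP $M=(S,A,T,R,\gamma)$ has finite sets of states and actions, an unknown transition function $T$, and known rewards $R:S\times A\to[0,1]$. We assume that $H=1/(1-\gamma)\ge10$.

We write $z=(s,a)$ for a state-action pair. For $f:S\to\mathbb R$, the mean and variance of $f(s')$ under $s'\sim T(z,\cdot)$ are $(Tf)(z)$ and $\mathrm{Var}_z(f)$. All norms are maximum norms.

A policy $\pi:S\to A$ has value function $V^\pi$, and $V^\star$ is the optimal value function. The *loss* of $\pi$ is $\|V^\star-V^\pi\|$. The policy is $\epsilon$-optimal if its loss is at most $\epsilon$.

### 2.2 Simulators and Learning Algorithms

Fixing the random seed of a simulator fixes a next state for every pair. Accordingly, we identify a *seed* with a map $w:S\times A\to S$. A *simulator* for $M$ is any distribution over seeds under which $w(z)\sim T(z,\cdot)$ for each $z$. The usual generative model is the special case of a product distribution.

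An algorithm observes $N$ independent seeds $w_1,\dots,w_N$, and so has $N$ samples of each pair. For $\epsilon\in(0,H]$ and $\delta\in(0,1)$, it is $(\epsilon,\delta)$-PAC if it returns an $\epsilon$-optimal policy with probability at least $1-\delta$, on every MDP and every simulator. CEM sets
$$\widehat T(z,s')=\frac1N\,\big|\{i:w_i(z)=s'\}\big|$$
and returns any optimal policy $\widehat\pi$ of $\widehat M=(S,A,\widehat T,R,\gamma)$. The optimal value function of $\widehat M$ is $\widehat V$.

## 3 Related Work

### 3.1 PAC RL with a Generative Model

Azar et al. (2013) established the optimal rate for CEM when $\epsilon\le\sqrt{H/|S|}$. Up to logarithmic factors, Agarwal et al. (2020) extended the range to $\epsilon\le\sqrt H$. Li et al. (2024) covered all $\epsilon$ with perturbed rewards, and Zurek and Chen (2024) removed the perturbation.

The sharp result is due to Zurek and Chen (2026). With independent samples, $N\ge37^2H^3\epsilon^{-2}\ln(16|S||A|/\delta)$ suffices for CEM. Conversely, suppose that
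$$|S|\ge2,\quad|A|\ge3,\quad\delta\le1/4,\quad\epsilon\le H/54.\tag{$*$}$$
Then every algorithm that draws $N$ independent samples per pair needs $N=\Omega(H^3L/\epsilon^2)$. This lower bound applies in our setting too.

From Agarwal et al. onwards, the upper bounds rest on making one state (or pair) absorbing. The resulting value function is then independent of the samples drawn there. This step fails with shared seeds, since the samples elsewhere may determine those at the absorbing state.

Three older arguments do carry over, with weaker conclusions.

- That of Azar et al. remains limited to $\epsilon\le\sqrt{H/|S|}$.
- Converting a value error into a policy loss (Singh and Yee, 1994) gives $N=\tilde O(H^5/\epsilon^2)$.
- The worlds argument, which builds on the trajectory trees of Kearns et al. (1999), can be run with one seed index per time step. It then gives $N=\tilde O(H^3|S|/\epsilon^2+H^3/\epsilon)$.

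### 3.2 Shared Randomness and Stability

Ng and Jordan (2000) use seeded simulators for policy search. In stochastic control, CEM with shared seeds is called sample average approximation. Shapiro and Cheng (2021) and X. Chen et al. (2026) study the convergence of its optimal value, and Keehan et al. (2025) compare its out-of-sample performance with model predictive control. We know of no earlier sharp bound on the loss of its policy in finite MDPs.

Our upper bound treats $\widehat V$ as the output of a *stable* algorithm (Bousquet and Elisseeff, 2002). We borrow the telescoping sum over nested blocks from Bousquet et al. (2020), who build on Feldman and Vondrák (2019). Their theorems use the worst-case effect of one sample. To locate the threshold $\epsilon\asymp\log H$, we instead bound the typical effect of a whole block.

## 4 Upper Bound for Arbitrary Simulators

In this section and the appendices, we divide all rewards and values by $H$. Values under any transition function then lie in $[0,1]$, and the target loss is $\epsilon/H$. We write $x\lesssim y$ if $x\le Cy$ for a universal constant $C$.

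### 4.1 Preliminaries

For a transition function $K$ and a function $c:S\times A\to[0,\infty)$, define
$$G_K[c]=\max_{\pi,s}\ \mathbb E^{\pi,K}_s\sum_{t\ge0}\gamma^{t+1}c(z_t).$$
This functional is monotone, subadditive and positively homogeneous, and $G_K[1]\le H$.

For every policy $\pi$ and every $f:S\to\mathbb R$, telescoping gives
$$V_K^\pi(s)-f(s)=\mathbb E^{\pi,K}_s\sum_{t\ge0}\gamma^t\big(R(z_t)+\gamma(Kf)(z_t)-f(s_t)\big).\tag1$$
Let $f=V^\star_{K'}$ be the optimal value function under another transition function $K'$, and let $\pi'$ be optimal under $K'$. Then $R+\gamma K'f-f\le0$, with equality on the actions of $\pi'$. Hence
$$\max\big\{\|V^\star_K-V^\star_{K'}\|,\ \|V^{\pi'}_K-V^\star_{K'}\|\big\}\le G_K\big[\,|(K-K')V^\star_{K'}|\,\big].\tag2$$

Next, suppose $0\le f\le b$, and let $z=(s,a)$. We have $\gamma\mathrm{Var}_z(f)\le\gamma Tf^2-(\gamma Tf)^2$. Factoring $f(s)^2-(\gamma Tf)^2$ yields
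$$\gamma\,\mathrm{Var}_z(f)\le\gamma(Tf^2)(z)-f(s)^2+2b\,\big(f(s)-\gamma(Tf)(z)\big)_+.\tag3$$

Finally, let $X_1,\dots,X_n$ be independent and centred, with $|X_i|\le1$ and total variance at most $v$. Bennett's bound $\mathbb Ee^{\pm\theta\sum X_i}\le\exp(v(e^\theta-1-\theta))$ shows that for fixed $\theta,\ell>0$, with probability at least $1-2e^{-\ell}$,
$$\Big|\sum_iX_i\Big|\le\frac{e^\theta-1-\theta}{\theta}\,v+\frac\ell\theta.\tag4$$
The coefficient of $v$ is at most $\theta e^\theta/2$, and is at most $\theta$ when $\theta\le1$.

### 4.2 Hybrid Models

Let $[N]=\{1,\dots,N\}$. Write $(\xi_if)(z)=f(w_i(z))-(Tf)(z)$ for the error made by seed $i$ on $f$. For $I\subseteq[N]$, define the transition function $T_I$ by
$$T_If=Tf+\frac1N\sum_{i\notin I}\xi_if.$$
This is the empirical model with the seeds in $I$ replaced by the true distribution. Its optimal value function $V_I$ depends only on seeds outside $I$. The two extremes are $V_\emptyset=\widehat V$ and $V_{[N]}=V^\star$.

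Given a confidence parameter $\ell\ge1$, put
$$\rho=\sqrt{H\ell/N},\qquad\sigma^2(z)=\mathrm{Var}_z(V^\star).$$

**Lemma 1 (Values are estimated at the optimal rate).** *We have $G_T[\sigma^2]\le1$. Suppose $\rho\le1/4$, and fix $I\subseteq[N]$. With probability at least $1-4|S||A|e^{-\ell}$:*

*(a) $|(T_I-T)V^\star|\le\rho\sigma^2+\rho/H$ at every pair;*

*(b) $G_{T_I}[\sigma^2]\le3$;*

*(c) $\|V_I-V^\star\|\le4\rho$.*

*Proof.* Let $\Phi=2V^\star-(V^\star)^2$, which takes values in $[0,1]$. For every pair, $V^\star(s)-\gamma(TV^\star)(z)\ge R(z)\ge0$. So (3) with $b=1$ reads
$$\gamma\sigma^2(z)\le\Phi(s)-\gamma(T\Phi)(z).\tag5$$
The discounted sum of (5) along any trajectory under $T$ gives $G_T[\sigma^2]\le1$.

Part (a) is (4) with $\theta=\rho$, since $\ell/(\rho N)=\rho/H$.

As $\Phi$ is a $2$-Lipschitz function of $V^\star$, we have $\mathrm{Var}_z(\Phi)\le4\sigma^2(z)$. Thus (4) with $\theta=1/8$ gives $|(T_I-T)\Phi|\le\sigma^2/2+8\ell/N$. Substituting into (5),
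$$\gamma\sigma^2(z)/2\le\Phi(s)-\gamma(T_I\Phi)(z)+8\ell/N.$$
Summing along trajectories under $T_I$ gives $G_{T_I}[\sigma^2]\le2+16\rho^2\le3$, which is (b).

Part (c) follows from (2), (a) and (b). We have applied (4) twice at each pair, and a union bound gives the stated probability. ∎

The variance bound is a form of the total-variance argument of Azar et al. (2013). A version that holds for every policy, as ours does, is also used by Z. Chen et al. (2026).

Lemma 1 shows that shared seeds do not harm the *value* computed by CEM. To handle its *policy*, we need to know how far a block of seeds can move that value.

**Lemma 2 (Effect of a block of seeds).** *Fix $\theta>0$ and $I\subseteq J\subseteq[N]$ with $|J\setminus I|\le pN$. Outside an event of probability at most $2|S||A|e^{-\ell}$, if the conclusions of Lemma 1 hold for $I$ and $J$, then*
$$\|V_I-V_J\|\le p\theta e^\theta(3+16H\rho^2)+\rho^2/\theta.$$

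*Proof.* Condition on the seeds outside $J$, which fixes $V_J$. By (4), at every pair,
$$|(T_I-T_J)V_J|=\frac1N\Big|\sum_{i\in J\setminus I}\xi_iV_J\Big|\le\frac{p\theta e^\theta}2\,\mathrm{Var}_z(V_J)+\frac{\ell}{\theta N}.$$
Lemma 1(c) for $J$ gives $\mathrm{Var}_z(V_J)\le2\sigma^2(z)+32\rho^2$. Now apply (2) with $K=T_I$ and $K'=T_J$, and use Lemma 1(b) for $I$. ∎

### 4.3 The Error from Reusing Seeds

By (2), the loss of $\widehat\pi$ is governed by $(\widehat T-T)\widehat V$. Lemma 1(a) controls $(\widehat T-T)V^\star$. In the remainder, the same seeds both define a function and test it.

**Lemma 3 (Reuse error).** *Let $\ell=\ln(20H^3|S||A|/\delta)$. Suppose $\rho\le1/4$ and $H\rho^2\le\ln H$. With probability at least $1-\delta$, the conclusions of Lemma 1 hold for $I=\emptyset$, and*
$$\big\|(\widehat T-T)(\widehat V-V^\star)\big\|\lesssim\frac\rho H+\frac{\rho^2}{\ln H}.$$

*Proof.* Put $\lambda=\min\{H\rho,\frac14\ln H\}$, so that $\rho\le\lambda\le e^\lambda\le H^{1/4}$. It suffices to prove a bound of order $\rho^2/\lambda$. Define the integer $k\ge0$ by
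$$2^k\le\sqrt H\,\lambda^2/\rho^2<2^{k+1}.$$
Since $\lambda\le H\rho$, we have $2^k\le H^{5/2}$. Since $\lambda^2\le\sqrt H$ and $\rho^2\ge H/N$, we have $2^k\le N$.

Halve $[N]$ recursively $k$ times, as evenly as possible. At depth $d$ there are $2^d$ blocks, each of size at most $2^{1-d}N$. Let $I^+$ denote the parent of block $I$. Telescoping along the blocks that contain each index $i$,
$$(\widehat T-T)(\widehat V-V^\star)=\frac1N\sum_{I\text{ at depth }k}\ \sum_{i\in I}\xi_i(\widehat V-V_I)+\frac1N\sum_{d=1}^k\ \sum_{I\text{ at depth }d}\ \sum_{i\in I}\xi_i(V_I-V_{I^+}).\tag6$$
Apply Lemma 1 to $\emptyset$ and to every block. Note that $3+16H\rho^2\le19\ln H$.

*First sum.* For each block $I$ at depth $k$, apply Lemma 2 to $\emptyset\subseteq I$, with $\theta=\lambda$ and $p=2^{1-k}<4\rho^2/(\sqrt H\lambda^2)$. This gives
$$\|\widehat V-V_I\|\le\frac{\rho^2}\lambda\left(\frac{76\ln H}{H^{1/4}}+1\right)\lesssim\frac{\rho^2}\lambda.$$
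Since $\|\xi_if\|\le2\|f\|$, the first sum in (6) has norm $\lesssim\rho^2/\lambda$.

*Second sum.* For each block $I$ at depth $d\ge1$, apply Lemma 2 to $I\subseteq I^+$, with $p=2^{1-d}$ and $\theta=\min\{1,2^{d/2}\rho\}$. This gives
$$\|V_I-V_{I^+}\|\lesssim2^{-d/2}\rho\ln H+\rho^2.$$
The function $V_I-V_{I^+}$ does not depend on the seeds in $I$. Condition on the other seeds and apply Hoeffding's inequality at each pair. With probability at least $1-2|S||A|e^{-\ell}$,
$$\Big\|\sum_{i\in I}\xi_i(V_I-V_{I^+})\Big\|\le\sqrt{2|I|\ell}\ \|V_I-V_{I^+}\|.$$
At depth $d$ we have $\frac{2^d}N\sqrt{2|I|\ell}\le2\cdot2^{d/2}\rho/\sqrt H$. Hence the norm of the second sum in (6) is at most a constant times
$$\frac\rho{\sqrt H}\sum_{d=1}^k\big(\rho\ln H+2^{d/2}\rho^2\big)\lesssim\rho^2\left(\frac{k\ln H}{\sqrt H}+\frac\lambda{H^{1/4}}\right)\lesssim\frac{\rho^2}\lambda.$$
The first step uses $2^{k/2}\rho\le H^{1/4}\lambda$, and the second uses $k,\lambda\lesssim\ln H$.

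Counting $\emptyset$, there are $2^{k+1}\le2H^3$ sets. Each contributes a failure probability of at most $10|S||A|e^{-\ell}$, for a total of at most $\delta$. ∎

When there are few states, a direct argument does better. The next lemma is proved in Appendix A.

**Lemma 4 (Few states).** *Let $\ell=\ln(5|S||A|/\delta)$. With probability at least $1-\delta$, every optimal policy of $\widehat M$ has loss $\lesssim\rho\,(1+H|S|/N)$.*

### 4.4 Sample Complexity

**Theorem 5 (Sample complexity of CEM with shared seeds).** *There is a universal constant $C$ such that, for all $\epsilon\in(0,H]$ and $\delta\in(0,1)$, CEM is $(\epsilon,\delta)$-PAC whenever*
$$N\ge C\left(\frac{H^3L}{\epsilon^2}+\min\left\{\frac{H^3L}{\epsilon\ln H},\ \Big(\frac{H^5|S|^2L}{\epsilon^2}\Big)^{1/3}\right\}\right).$$

*Proof.* Below, $c$ denotes a constant that tends to $0$ as $C$ grows.

Suppose the second entry attains the minimum. With $\ell$ as in Lemma 4, both $\rho$ and $\rho H|S|/N$ are at most $c\epsilon/H$, and that lemma proves the claim.

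Suppose the first entry attains the minimum and $|S|<\sqrt H$. Then $N\ge H^2/\ln H\ge H|S|$, and Lemma 4 again proves the claim.

In the remaining case, the first entry attains the minimum and $|S|\ge\sqrt H$. The $\ell$ of Lemma 3 is then $\lesssim L$. So $\rho$ and $H\rho^2/\ln H$ are at most $c\epsilon/H$, and Lemma 3 applies. On its event, (2) and Lemma 1 give
$$\begin{aligned}\|V^\star-V^{\widehat\pi}\|&\le\|V^\star-\widehat V\|+G_T\big[\,|(\widehat T-T)\widehat V|\,\big]\\&\le4\rho+2\rho+H\big\|(\widehat T-T)(\widehat V-V^\star)\big\|\ \lesssim\ \rho+\frac{H\rho^2}{\ln H}.\end{aligned}$$
For large $C$, the loss is therefore at most $\epsilon/H$. ∎

## 5 Sample-Complexity Lower Bound for CEM

We return to rewards in $[0,1]$, and fix $\epsilon\le H/10$.

**Example 6 (Lottery).** The states are *tickets* $1,\dots,m$ and an absorbing *jackpot*, which pays $1$ per step. A seed is generated from a single draw $y$. The draw equals $0$ with probability $1-q$, and equals each of $1,\dots,m$ with probability $q/m$. At ticket $j$ there are two actions.

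- *Keep* pays $1/2$. It moves to the jackpot if $y=j$, and otherwise stays at $j$.
- *Swap* pays $1/2-\Delta$, where $\Delta=3\epsilon/H$. It moves to ticket $y$ if $y\ne0$, and otherwise stays at $j$.

Any further actions are copies of *keep*.

All tickets are equally good, so swapping is a waste. In $\widehat M$, however, a swap can only deliver a ticket that appears in the data, and this ticket wins as soon as the same seed is used again. CEM therefore pays to swap. In $M$, the swap almost always delivers another unseen ticket, and the agent pays again.

**Lemma 7 (CEM keeps swapping).** *Let $n$ be the number of non-zero draws among the $N$ seeds. Suppose that*
$$qH>1,\qquad\frac nN\ge\frac{8\epsilon(N+H)}{H^3},\qquad qnH\le m.$$
*Then every optimal policy of $\widehat M$ has loss at least $3\epsilon/2$.*

*Proof.* Subtract $1/2$ from all rewards, which changes neither optimal policies nor losses. The jackpot now has value $H/2$. Call a ticket *seen* if it equals one of the draws. At most $n<m$ tickets are seen, so some ticket is unseen.

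In $\widehat M$, keeping a seen ticket wins with some probability $p\ge1/N$ per step. Keeping it forever is worth
$$\frac H2\cdot\frac{\gamma p}{1-\gamma+\gamma p}\ \ge\ v_0:=\frac H2\cdot\frac{H-1}{N+H-1}.$$
Since $H\ge10$, we have $\gamma v_0=\frac{(H-1)^2}{2(N+H-1)}>\frac{2H^2}{5(N+H)}$.

Let $j$ be unseen. In $\widehat M$, *keep* is a self-loop at $j$ with reward $0$, so $\widehat V(j)\ge0$. *Swap* reaches a seen ticket with probability $n/N$, and otherwise stays at $j$. Hence
$$\widehat V(j)\ge-\Delta+\frac nN\,\gamma v_0>-\frac{3\epsilon}H+\frac{16\epsilon}{5H}>0.$$
The action value of *keep* is $\gamma\widehat V(j)<\widehat V(j)$. So $\widehat\pi$ swaps at every unseen ticket.

In $M$, all tickets have the same optimal value $v\ge0$, by symmetry. The optimal action value of *swap* is $-\Delta+\gamma v\le v-\Delta$.

Run $\widehat\pi$ in $M$ from an unseen ticket. Each swap reaches a seen ticket with probability at most $qn/m\le1-\gamma$. So the agent is still swapping at time $t$ with probability at least $\gamma^t$. By (1) with $K=T$ and $f=V^\star$, the loss is at least
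$$\Delta\sum_{t\ge0}\gamma^{2t}\ge\Delta H/2=3\epsilon/2.\qquad∎$$

**Theorem 8 (Lower bound for CEM).** *Let $|S|,|A|\ge2$ and $0<\epsilon\le H/10$.*

*(a) Suppose $|S|\ge H^4/\epsilon$. There is an MDP with a simulator such that, for every $N\le H^3/(20\epsilon)$ and every realisation of the data, no optimal policy of $\widehat M$ is $\epsilon$-optimal.*

*(b) Suppose*
$$\frac{H^2}\epsilon\le N\le\frac1{20}\min\left\{\frac{H^3}\epsilon,\ \Big(\frac{H^5|S|}{\epsilon^2}\Big)^{1/3}\right\}.$$
*There is an MDP with a simulator on which, with probability at least $0.99$, no optimal policy of $\widehat M$ is $\epsilon$-optimal.*

*Proof.* Take $m=|S|-1$ in Example 6. We check the conditions of Lemma 7.

(a) Let $q=1$, so that $n=N$. Then $8\epsilon(N+H)\le0.4H^3+0.8H^2\le H^3$, and $NH\le H^4/(20\epsilon)\le m$.

(b) Let $q=18\epsilon N/H^3\le1$. Then $qH\ge18$ and $qN\ge18H/\epsilon\ge180$. By Chernoff's bounds, $qN/2\le n\le2qN$ with probability at least $1-2e^{-qN/8}>0.99$. On this event, since $N\ge10H$,
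$$\frac nN\ge\frac{9\epsilon N}{H^3}\ge\frac{8\epsilon(N+H)}{H^3},\qquad qnH\le\frac{648\,\epsilon^2N^3}{H^5}\le\frac{648}{8000}|S|\le m.\qquad∎$$

The same failure occurs with ordinary inverse-transform sampling from one shared uniform variable $u$. Replace ticket $j$ by three consecutive states: a left copy, a private jackpot, and a right copy. From either copy, let *keep* reach these with probabilities $\frac{j-1}m$, $\frac1m$ and $\frac{m-j}m$. Let *swap* choose uniformly among the left copies. Inverting the cumulative distributions at $u$ reproduces Example 6 with $q=1$ and $y=\lceil mu\rceil$.

Let $N_{\mathrm{CEM}}$ be the least $N$ for which CEM is $(\epsilon,\delta)$-PAC, given $|S|$, $|A|$ and $H$.

**Corollary 9 (Tight rates).** *Assume $(*)$.*

*(a) If $\epsilon\le\ln H$, then $N_{\mathrm{CEM}}=\Theta(H^3L/\epsilon^2)$.*

*(b) If $|S|\ge H^4$ and $|S||A|/\delta\le H^b$, then, with constants depending only on $b$,*
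$$N_{\mathrm{CEM}}=\Theta\left(\frac{H^3L}{\epsilon^2}+\frac{H^3}\epsilon\right).$$

*Proof.* The upper bounds follow from Theorem 5, using $L=\Theta(\ln H)$ in (b). The lower bound $\Omega(H^3L/\epsilon^2)$ is that of Zurek and Chen (2026). It dominates $H^3/\epsilon$ when $\epsilon<1$. When $\epsilon\ge1$ and $|S|\ge H^4$, Theorem 8(a) supplies the term $H^3/\epsilon$. ∎

In regime (b), sharing seeds multiplies the sample complexity of CEM by $\Theta(1+\epsilon/\ln H)$. Moreover, Theorem 8(b) shows that at $\epsilon=H/10$ the required $N$ grows at least as $|S|^{1/3}$ until it reaches order $H^2$. With independent samples it grows only as $\log|S|$.

## 6 Refinement with Fresh Seeds

The extra term is not forced by the data. We can correct CEM by estimating successive *differences* of value functions on fresh seeds. This device comes from variance-reduced value iteration (Sidford et al., 2018; Jin et al., 2024). Solving each correction in an approximate model follows Rakhsha et al. (2022).

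Set $U_{-1}=0$, $Y_{-1}=0$ and $r=\lceil\log_2H\rceil$. In each round $j=0,1,\dots,r$, do the following.

1. Form empirical transition functions $K_j$ and $K_j'$, each from $n_j$ fresh seeds.
2. Let $U_j$ be the solution of $U(s)=\max_a\big\{R+\gamma Y_{j-1}+\gamma K_j(U-U_{j-1})\big\}(s,a)$.
3. Set $Y_j=Y_{j-1}+K_j'(U_j-U_{j-1})$.

Return a policy that is greedy with respect to $R+\gamma Y_r$. Note that $U_0$ is the value function computed by CEM.

**Theorem 10 (Sample complexity of refined CEM).** *For suitable $n_0,\dots,n_r$, this algorithm is $(\epsilon,\delta)$-PAC and uses*
$$N=O\left(\frac{H^3L}{\epsilon^2}+H^2L\ln^2H\right)$$
*seeds in total.*

The proof is in Appendix B. Under $(*)$ and for $\epsilon\le\sqrt H/\ln H$, it follows that the minimax sample complexity with shared seeds is $\Theta(H^3L/\epsilon^2)$, the same as with independent samples. At the top of this range, Corollary 9(b) shows that CEM exceeds it by a factor of order $\sqrt H/\ln^2H$.

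## 7 Conclusion

We have determined what independence across state-action pairs contributes to CEM. It is not needed for estimating the optimal value, nor for finding a policy when $\epsilon=O(\log H)$. For larger $\epsilon$, removing it costs order $H^3/\epsilon$ seeds, because the empirical model rewards trajectories that use a seed twice.

Three questions remain open.

1. For intermediate numbers of states, Theorem 8(b) has $|S|^{1/3}$ where Theorem 5 has $|S|^{2/3}$. Which exponent is correct?
2. Is the factor $L/\ln H$ in Theorem 5 needed when $|S||A|/\delta$ is superpolynomial in $H$?
3. What is the exact minimax rate with shared seeds when $\epsilon>\sqrt H/\ln H$? We expect the algorithm of Z. Chen et al. (2026) to retain its $\tilde O(H^3/\epsilon^2)$ guarantee, but have not verified this.

## References

- Agarwal, A., Kakade, S., and Yang, L. F. (2020). Model-based reinforcement learning with a generative model is minimax optimal. *COLT*.
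- Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 66(10).
- Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91(3).
- Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *JMLR*, 2.
- Bousquet, O., Klochkov, Y., and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. *COLT*.
- Chen, X., Isik, E. S., and Milz, J. (2026). Asymptotic analysis of empirical dynamic programming in infinite-horizon stochastic optimal control. arXiv:2607.21520.
- Chen, Z., Lu, C., and Zhang, Z. (2026). Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059.
- Feldman, V. and Vondrák, J. (2019). High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*.
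- Jin, Y., Karmarkar, I., Sidford, A., and Wang, J. (2024). Truncated variance reduced value iteration. *NeurIPS*.
- Kalyanakrishnan, S., Shah, S., and Guguloth, S. K. (2025). A view of the certainty-equivalence method for PAC RL as an application of the trajectory tree method. arXiv:2501.02652.
- Kearns, M., Mansour, Y., and Ng, A. Y. (1999). Approximate planning in large POMDPs via reusable trajectories. *NIPS*.
- Keehan, D. S. T., Philpott, A. B., and Anderson, E. J. (2025). On the out-of-sample performance of stochastic dynamic programming and model predictive control. arXiv:2506.23097.
- Li, G., Wei, Y., Chi, Y., and Chen, Y. (2024). Breaking the sample size barrier in model-based reinforcement learning with a generative model. *Operations Research*, 72(1).
- Ng, A. Y. and Jordan, M. (2000). PEGASUS: A policy search method for large MDPs and POMDPs. *UAI*.
- Rakhsha, A., Wang, A., Ghavamzadeh, M., and Farahmand, A. (2022). Operator splitting value iteration. *NeurIPS*.
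- Shapiro, A. and Cheng, Y. (2021). Central limit theorem and sample complexity of stationary stochastic programs. *Operations Research Letters*, 49(5).
- Sidford, A., Wang, M., Wu, X., Yang, L. F., and Ye, Y. (2018). Near-optimal time and sample complexities for solving discounted Markov decision process with a generative model. arXiv:1806.01492.
- Singh, S. P. and Yee, R. C. (1994). An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16(3).
- Zurek, M. and Chen, Y. (2024). The plug-in approach for average-reward and discounted MDPs: Optimal sample complexity analysis. arXiv:2410.07616.
- Zurek, M. and Chen, Y. (2026). Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.

## Appendix A: Proof of Lemma 4

Losses are at most $1$, so we may assume $\rho\le1/4$.

Let $\widehat p$ be the empirical distribution of $N$ independent draws from a distribution $p$ on $|S|$ points. Agrawal (2020) proves that
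$$\mathbb E\exp\big(t\,\mathrm{KL}(\widehat p\,\|\,p)\big)\le(1-t/N)^{-(|S|-1)}\qquad\text{for }0\le t<N.$$
Take $t=N/2$, and apply Markov's inequality and a union bound. With probability at least $1-\delta$, the conclusions of Lemma 1 hold for $I=\emptyset$, and at every pair
$$\mathrm{KL}\big(\widehat T(z,\cdot)\,\|\,T(z,\cdot)\big)\le\kappa:=2(|S|+\ell)/N.$$
The rest of the argument is deterministic.

Let $f=\widehat V-V^\star+4\rho$, so that $0\le f\le8\rho$. The Donsker–Varadhan inequality gives $\widehat Tg\le\kappa+\ln Te^g$ at $z$, for every function $g$. Take $g=\pm(f-(Tf)(z))/(32\rho)$, and use $e^x\le1+x+x^2$ for $|x|\le1$. We get
$$|(\widehat T-T)f|(z)\le\frac{\mathrm{Var}_z(f)}{32\rho}+32\rho\kappa.\tag7$$

Fix an optimal policy $\widehat\pi$ of $\widehat M$ and a start state $s_0$. Write
$$\mathcal G[c]=\mathbb E^{\widehat\pi,T}_{s_0}\sum_{t\ge0}\gamma^{t+1}c(z_t),\qquad D=\mathcal G\big[\,|(\widehat T-T)\widehat V|\,\big].$$
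At $z=(s,\widehat\pi(s))$ we have $\widehat V(s)=R+\gamma\widehat T\widehat V$ and $V^\star(s)\ge R+\gamma TV^\star$. Hence
$$f(s)-\gamma(Tf)(z)\le\gamma\,|(\widehat T-T)\widehat V|(z)+4\rho/H.$$
Summing (3) along the trajectory, with $b=8\rho$, gives $\mathcal G[\mathrm{Var}(f)]\le16\rho(D+4\rho)$.

Since $(\widehat T-T)\widehat V=(\widehat T-T)V^\star+(\widehat T-T)f$, Lemma 1(a) and (7) now yield
$$D\le2\rho+\tfrac12(D+4\rho)+32\rho H\kappa.$$
Thus $D\le8\rho+64\rho H\kappa$, where $H\kappa=2H|S|/N+2\rho^2$. By (1) and Lemma 1(c),
$$V^\star(s_0)-V^{\widehat\pi}(s_0)\le4\rho+D\lesssim\rho\,(1+H|S|/N).\qquad∎$$

## Appendix B: Proof of Theorem 10

Let $\ell=\ln(16|S||A|/\delta)$, and choose
$$n_0=\big\lceil(27^2H^3/\epsilon^2+32H^2)\,\ell\big\rceil,\qquad n_j=\big\lceil50H^2\ln(8r|S||A|/\delta)\big\rceil\quad(j\ge1).$$
The total $2\sum_jn_j$ has the stated order. Put $\rho=\sqrt{H\ell/n_0}\le\epsilon/(27H)$.

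Let $M_j$ be the MDP with the true transition function $T$ and rewards $R_j=R+\gamma(Y_j-TU_j)$. Let $W_j$ be its optimal value function, and let $e_j=\|W_j-U_j\|$.

*Round $0$.* With probability at least $1-\delta/2$,
$$\|U_0-V^\star\|\le4\rho,\qquad|(K_0'-T)V^\star|\le\rho\sigma^2+\frac\rho H,\qquad\|(K_0'-T)(U_0-V^\star)\|\le4\rho\sqrt{\frac{2\ell}{n_0}}\le\frac\rho H.$$
These follow from Lemma 1, from (4), and from Hoeffding's inequality, respectively. The last uses the independence of $K_0'$ and $U_0$.

As $R_0-R=\gamma(K_0'-T)U_0$, the values of any policy in $M$ and $M_0$ differ by at most $G_T[\,|(K_0'-T)U_0|\,]\le3\rho$. In particular, $e_0\le7\rho$.

*Rounds $j\ge1$.* The function $W_{j-1}-U_{j-1}$ is independent of $K_j$, and $U_j-U_{j-1}$ is independent of $K_j'$. By Hoeffding's inequality, with probability at least $1-\delta/2$, in all rounds,
$$\|(K_j-T)(W_{j-1}-U_{j-1})\|\le\frac{e_{j-1}}{5H},\qquad\|(K_j'-T)(U_j-U_{j-1})\|\le\frac{\|U_j-U_{j-1}\|}{5H}.$$
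The operator in Step 2 is a $\gamma$-contraction with fixed point $U_j$. It maps $W_{j-1}$ to
$$\max_a\big\{R_{j-1}+\gamma TW_{j-1}+\gamma(K_j-T)(W_{j-1}-U_{j-1})\big\},$$
which is within $e_{j-1}/(5H)$ of $W_{j-1}$. Hence $\|U_j-W_{j-1}\|\le e_{j-1}/5$, and $\|U_j-U_{j-1}\|\le6e_{j-1}/5$.

Since $R_j-R_{j-1}=\gamma(K_j'-T)(U_j-U_{j-1})$, the values of any policy in $M_{j-1}$ and $M_j$ differ by at most $6e_{j-1}/25$. Therefore
$$e_j\le\left(\tfrac15+\tfrac6{25}\right)e_{j-1}\le\tfrac12e_{j-1}.$$
It follows that $e_r\le e_0/H$, and that the values of any policy in $M$ and $M_r$ differ by at most $3\rho+e_0/2$.

*The returned policy.* Since $R+\gamma Y_r=R_r+\gamma TU_r$, the returned policy is greedy with respect to $U_r$ in $M_r$. A policy that is greedy for a function within $e_r$ of the optimal value function has loss at most $2\gamma e_r/(1-\gamma)$ (Singh and Yee, 1994). Its loss in $M_r$ is thus at most $2e_0$, and its loss in $M$ is at most
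$$2e_0+2\,(3\rho+e_0/2)\le27\rho\le\epsilon/H.\qquad∎$$
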